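# The Optimal Cost of Unlearning in Adaptive Query Release

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the cost of deleting a data point from a learning algorithm that makes $T$ adaptive linear queries. For $n$ points, $d$-dimensional queries and error $\alpha$, retraining takes $\tilde\Theta(T/\alpha^2)$ evaluations. We show that the optimal deletion cost is the fraction
$$\tilde\Theta\left(\min\left\{1,\ \frac{T}{n\alpha^2},\ \frac{\sqrt{Td}}{n\alpha}+\frac{d\sqrt T}{n}\right\}\right)$$
of this. The upper bound is attained with exact unlearning and improves on earlier couplings by a factor of up to $\sqrt T$. The lower bound holds for every black-box method with polynomial training cost. It allows unlimited storage, batched requests, and approximate unlearning of the output alone. In this model, therefore, exact unlearning costs no more than approximate unlearning, up to logarithmic factors. We also show that the binary tree method of Ullah and Arora is nearly optimal for prefix-sum queries. As an application, we obtain exact unlearning for smooth non-convex losses in dimension $d\le n^{1/3}$, with population gradient norm $O(n^{-1/3})$, $O(n)$ gradients for training and $O(\sqrt{nd})$ gradients per deletion.

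## 1 Introduction

Data protection laws let people withdraw their records from a trained system. The operator can always comply by training again, and the algorithmic question is how much of that work can be avoided. Ullah and Arora (2023) posed this question for whole classes of learning algorithms, which they model as sequences of adaptive queries to the data. They gave upper bounds for linear and prefix-sum queries. We give matching upper and lower bounds.

**Motivating Example:** Consider $T$ steps of noisy stochastic gradient descent (SGD) on an arbitrary Lipschitz loss. Suppose that removing a point moves the law of each step by $\delta$ in total variation (TV). Existing methods test the stored steps one at a time and retrain at the first failure, which has probability about $T\delta$. The laws of the two trajectories, however, are only about $\sqrt T\delta$ apart. Can this smaller probability be attained efficiently? And could a different approach, such as sharding the data or precomputing alternative trajectories, do better still? We show that the smaller probability is attainable, and that in moderate dimension no general-purpose method does better.

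### 1.1 Our Results and Techniques

**Linear queries:** Our main result is that the optimal cost of a deletion is $\tilde\Theta(\rho^\star T/\alpha^2)$, where
$$\rho^\star=\min\left\{1,\ \frac{T}{n\alpha^2},\ \frac{\sqrt{Td}}{n\alpha}+\frac{d\sqrt T}{n}\right\}.\tag{1}$$
See Theorems 2 and 3. Table 1 lists the three regimes. In the last one, the best method is simply to retrain whenever the deleted point was sampled.

**Upper bound:** We couple whole trajectories maximally, at the cost of at most one retraining pass. This works for every query class whose answers depend on the data through sums (Theorem 1). It removes the loss from non-maximal coupling that was identified by Ullah et al. (2021). For linear queries, we also draw minibatches from a random pool, so that testing the stored trajectory does not dominate the cost.

**Lower bound:** This is the main technical contribution. Showing that the output is unstable does not suffice, because a method can precompute other outputs and probe the learner on hypothetical answers. We build an interactive fingerprinting code that survives such probing. It forces the method to publish the statistic needed for tracing, so the queries never use the code's hidden parameters. The term $d\sqrt T/n$ comes from reaching one dataset by two different deletions. If the first deletion is cheap, its output can be traced to many individuals, and this makes the second expensive.

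**Prefix-sum queries:** For error $\beta$, the binary tree method uses $\tilde O(n\sqrt d/\beta)$ evaluations per deletion. We prove a matching lower bound for errors up to nearly $\sqrt n$ (Theorem 4).

**Non-convex optimization:** For $d\le n^{1/3}$, we obtain the $n^{-1/3}$ stationarity rate of variance-reduced methods with $O(\sqrt{nd})$ gradients per deletion (Theorem 5).

| Query class | Stepwise coupling or subsampling | Optimal (this paper) |
|---|---|---|
| Linear, $d\le\alpha^{-2}$ | $T\sqrt d/(n\alpha)$ | $\sqrt{Td}/(n\alpha)$ |
| Linear, $\alpha^{-2}\le d\le\sqrt T\alpha^{-2}$ | $T/(n\alpha^2)$ | $d\sqrt T/n$ |
| Linear, $d\ge\sqrt T\alpha^{-2}$ | $T/(n\alpha^2)$ | $T/(n\alpha^2)$ |
| Prefix-sum | $\sqrt d/\beta$ | $\sqrt d/\beta$ |

*Table 1: Deletion cost divided by the cost of the cheapest retraining. Entries are capped at 1 and omit logarithmic factors.*

### 1.2 Related work

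Cao and Yang (2015) proposed unlearning through statistical queries, and Bourtoule et al. (2021) proposed sharding. The closest works are Ullah et al. (2021) and Ullah and Arora (2023). For $T$ linear queries, they unlearn a $\rho$-TV stable learner with retraining probability $O(\sqrt T\rho)$. Chien et al. (2024) study approximate unlearning for non-convex losses.

Known lower bounds concern deletion capacity (Huang and Canonne, 2023), risk (Regehr et al., 2026) and memorization (Radić et al., 2026). Van Waerebeke et al. (2025) bound the time needed to unlearn from the minimizer of a strongly convex loss. We know of no earlier lower bound on deletion cost for adaptive query release.

Several of our tools are known. Maximal agreement couplings are due to Völlering (2016) and Ernst et al. (2019). Algorithm 1 realizes such a coupling and is essentially the greedy block verification of Sun et al. (2025). Our use of fingerprinting builds on Hardt and Ullman (2014), Steinke and Ullman (2015) and Lyu and Talwar (2025), and the Beta prior follows Steinke and Ullman (2017). Elder (2016) and Nissim et al. (2023) study the related question of attacks by analysts who hold no secret about the distribution. Our analysis of the pool follows the information-theoretic arguments of Xu and Raginsky (2017) and Feldman and Steinke (2018).

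## 2 Problem Setup and preliminaries

All datasets have between $n/2$ and $n$ points. A *query rule* $p$ maps a history $h=(r_1,\dots,r_{t-1})$ of answers in $\mathbb R^d$ and a point $z$ to a vector $p(h;z)$ of Euclidean norm at most 1. The rule absorbs the learner's update functions. For gradient descent, $p(h;z)$ is the gradient on $z$ at the iterate determined by $h$.

**Query model:** One *evaluation* of $p$ has unit cost. Storage and other computation are free. The learning algorithm $\mathbf A(S)$ accesses $p$ only by evaluating it, at histories of its choice and points of $S$. It outputs a *transcript* $r=(r_1,\dots,r_T)$ and arbitrary metadata.

**Definition 1 (Accuracy).** $\mathbf A$ is $\alpha$-accurate for linear queries if, for all $p$ and $S$,
$$\mathbb E\max_{t\le T}\Big\|r_t-\frac1{|S|}\sum_{z\in S}p(r_{<t};z)\Big\|\le\alpha .$$

Our upper bounds satisfy the first definition below, and our lower bounds assume only the second.

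**Definition 2 (Exact unlearning).** $(\mathbf A,\mathbf U)$ is exact with cost $U$ if, for all $p$, $S$ and $z\in S$, the state $\mathbf U(\mathbf A(S),z)$ has the law of $\mathbf A(S\setminus\{z\})$, metadata included, and $\mathbf U$ makes at most $U$ evaluations in expectation.

**Definition 3 (Relaxed unlearning).** $(\mathbf A,\mathbf U)$ is relaxed with cost $U$ if, for all $p$, $S$ and $Z\subset S$, the transcripts of $\mathbf U(\mathbf A(S),Z)$ and $\mathbf A(S\setminus Z)$ are within TV distance $1/4$, and $\mathbf U$ makes at most $U|Z|$ evaluations in expectation.

In both definitions, $\mathbf U$ may evaluate any point of $S$, and requests do not depend on the algorithm's coins. Iterating an exact procedure gives a relaxed one with the same cost. So does any procedure that keeps its output within TV distance $1/4$ of retraining along a stream of deletions.

An algorithm is $\rho$-TV stable if removing one point changes the law of its transcript by at most $\rho$. The letters $c$ and $C$ denote positive absolute constants.

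## 3 Unlearning for Adaptive Query Release

Let $P$ and $Q$ be the laws of the transcript before and after a request. Write $P(h)$ and $Q(h)$ for the densities of a prefix $h$, both equal to 1 at the empty prefix. Define
$$a^+(h)=(P(h)-Q(h))_+,\qquad a^-(h)=(Q(h)-P(h))_+,\qquad \bar a^\pm(h)=\int a^\pm(h,x)\,dx .$$

**Algorithm 1: Reroute$(r)$**

1. Set $h=r$. With probability $1-a^+(h)/P(h)$, return $r$.
2. Remove the last entry of $h$. Then, with probability $a^+(h)/\bar a^+(h)$, repeat this step.
3. While $h$ has fewer than $T$ entries, append a sample from the density $a^-(h,\cdot)/\bar a^-(h)$.
4. Return $h$.

**Lemma 1.** If $r\sim P$, the output has law $Q$, and the algorithm goes past step 1 with probability $\mathsf{TV}(P,Q)$. It needs the one-step conditional laws of $P$ and $Q$ only at prefixes of its input and its output.

Call a learning algorithm *additive* if it draws $r_t$ from a density determined by $r_{<t}$ and the sums $v_u=\sum_{z\in S}p(r_{<u};z)$ for $u\le t$, and stores only the answers and the sums. This covers arbitrary linear workloads with independent or correlated noise.

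**Theorem 1.** Every $\rho$-TV stable additive algorithm admits exact unlearning at a cost of at most $\rho+2/n$ times its training cost.

## 4 Linear Queries

### 4.1 Learning with a Random Pool

The learner has $K$ slots holding points $z_1,\dots,z_K$. Its other parameters are a batch size $b\le K$ and a noise level $\sigma\ge1$. Put $q=b/K$ and $\mu=q\sqrt T/\sigma$.

**Algorithm 2: PoolLearn.** For $t=1,\dots,T$:

1. Put each non-empty slot in $B_t$ independently with probability $q$.
2. Compute $v_t=\sum_{j\in B_t}p(r_{<t};z_j)$.
3. Draw $r_t=(v_t+\mathcal N(0,\sigma^2I))/b$, and store $(B_t,v_t,r_t)$.

### 4.2 Unlearning by Maximally Coupling Transcripts

To empty a slot, we discard the record of which batches contained it and then apply Reroute. Discarding the record first lets subsampling reduce the TV distance. To fill a slot, we apply Reroute and then draw its record from the posterior.

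**Lemma 2.** The following hold for Algorithm 2.

1. A slot can be emptied or filled so that the state has exactly the law of a fresh run on the new pool. This takes at most $T+\mu T(b+1)$ evaluations in expectation, and it changes the transcript with probability at most $\mu$.
2. Given a full pool and $r_{<t}$, the answer $r_t$ is unbiased for the pool average, with mean squared error at most $1/b+\sigma^2d/b^2$.
3. Let the slots be i.i.d. from $\nu$, and let $\phi_1,\dots,\phi_k$ be functions into the unit ball that are chosen from the transcript. Then
$$\mathbb E\max_{i\le k}\Big\|\frac1K\sum_j\phi_i(z_j)-\mathbb E_\nu\phi_i\Big\|\le\frac{1+\sqrt{2\log k}}{\sqrt K}+2\mu .$$

We fill the slots i.i.d. from $S$. On a request, we redraw each slot that holds the deleted point.

**Theorem 2.** For $0<\alpha\le1$, there is an $\alpha$-accurate learning algorithm with exact unlearning of cost $O(\rho^\star T\alpha^{-2}\log^2(2T))$. Its expected training cost is $O(T(\alpha^{-2}+\sqrt d/\alpha)\log(2T))$.

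### 4.3 A Matching Lower Bound

The hard learner has three stages. Every sequence of answer signs leads to its own independent queries.

1. In the first stage, the points come in groups of identical copies. An accurate transcript can be traced to a constant fraction of the groups. Deleting a few random groups therefore invalidates everything that was precomputed.
2. In the second stage, a method either pays about $\sqrt d/\alpha$ evaluations per answer, or its answers can be traced to about $\min\{n,T/\alpha^2\}$ individuals.
3. The third stage takes about $T/\alpha^2$ evaluations, and it must be redone whenever an earlier stage moves to an unexplored branch.

**Theorem 3.** Let $0<\alpha\le10^{-5}$, and let $\mathbf A$ be $\alpha$-accurate with at most $M\ge2$ evaluations in expectation. Put $L=\lceil C\log(MnTd)\rceil$, and assume $T\ge L^6$ and $n\ge\max\{\alpha^{-2},L^2\}$. Then $M\ge cT\alpha^{-2}/L^2$, and every relaxed unlearning algorithm for $\mathbf A$ has cost
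$$U\ge\frac{c}{L^5}\cdot\rho^\star\frac{T}{\alpha^2}.$$

The proof uses the unlearning guarantee only for the signs of the answers. It therefore applies to the final iterate of sign gradient descent with $w_{t+1}=w_t-3^{-t}\operatorname{sign}(r_t)$. Indeed, distinct sign histories $h$ give distinct iterates $w_h$. For small $\delta$, the bumps $\langle p(h;z),w-w_h\rangle(1-\|w-w_h\|^2/\delta^2)_+^2$ have disjoint supports, and their sum is a 1-Lipschitz loss with the prescribed gradients.

## 5 Prefix-sum Queries

A prefix-sum algorithm with error $\beta$ produces a uniformly distributed ordering $z_1,z_2,\dots$ of $S$, together with answers satisfying
$$\mathbb E\max_{t\le|S|}\Big\|r_t-\sum_{u\le t}p(r_{<u};z_u)\Big\|\le\beta$$
for all $p$ and $S$. The binary tree method of Ullah and Arora (2023) has error $\tilde O(\sqrt d/\rho)$ and deletion cost $\tilde O(\rho n)$. The next result shows that this trade-off is tight.

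**Theorem 4.** Let a prefix-sum algorithm have error $\beta$ and make at most $M\ge2$ evaluations in expectation. Put $L=\lceil C\log(Mnd)\rceil$, and assume $d\ge L^4$ and $L^2\le\beta\le\sqrt n/L$. Then every relaxed unlearning algorithm for it has cost $U\ge cn\min\{1,\sqrt d/\beta\}/L^3$.

## 6 Applications

### 6.1 SGD on Arbitrary Losses

Take the whole dataset as the pool, and run one epoch of $T=n/b$ steps with $b\ge d$. Setting $\sigma^2=b/d$ adds noise of total variance $1/b$, the same as the bound on the minibatch noise. By Lemma 2, exact unlearning retrains with probability at most $\sqrt{d/n}$ for every 1-Lipschitz loss. The stepwise coupling gives $O(\sqrt{d/b})$.

### 6.2 Smooth Non-convex Losses with Variance Reduction

We use the recursive estimator of Cutkosky and Orabona (2019) and Tran-Dinh et al. (2019). Starting from $w_0=w_1=0$ and $g_0=0$, set
$$p(r_{<t};z)=\frac{\nabla\ell(w_t;z)-(1-\varepsilon)\nabla\ell(w_{t-1};z)}{2\varepsilon},\qquad g_t=(1-\varepsilon)g_{t-1}+2\varepsilon r_t,\qquad w_{t+1}=w_t-\varepsilon\frac{g_t}{\|g_t\|}.$$
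The output $\hat w$ is chosen uniformly from $w_1,\dots,w_T$.

**Theorem 5.** Let each $\ell(\cdot;z)$ be non-negative, 1-Lipschitz and 1-smooth, with $\ell(0;z)\le1$. Let $n\ge64$ and $d\le n^{1/3}$. Algorithm 2 with this rule admits exact unlearning with $O(\sqrt{nd})$ expected gradients per deletion and $O(n)$ for training. On i.i.d. data from $\mathcal D$,
$$\mathbb E\big\|\mathbb E_{z\sim\mathcal D}\nabla\ell(\hat w;z)\big\|=O(n^{-1/3}).$$

## 7 Dynamic Streams

To insert a point, we place it in each slot independently with probability $1/(|S|+1)$. The slots remain i.i.d. from the current dataset, and the expected number replaced is at most $2K/n$. By induction, Theorem 2 holds at every step of an oblivious stream of insertions and deletions. Theorem 3 uses deletions only, so the optimal cost for such streams is the same.

## 8 Conclusion

Formula (1) settles, up to logarithmic factors, how much work a general-purpose method can save over retraining. The lower bounds concern methods that must handle every query rule. They do not exclude faster unlearning based on further structure such as convexity, and we do not claim that Theorem 5 is optimal. The optimal cost when requests depend on published outputs remains open.

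## A Additional Preliminaries

A variable $X$ has *proxy* $v$ if $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2v/2}$ for all $\lambda$. Signs are taken coordinatewise, with $\operatorname{sign}(0)=1$.

**(F1)** If $(1+\theta)/2\sim\mathrm{Beta}(u,v)$, then $\theta$ has proxy $1/(u+v+1)$ (Marchal and Arbel, 2017, Theorem 1). For $u=v=\kappa/2$, we have $\mathbb E\theta^2=1/(\kappa+1)$ and $\mathbb E\theta^4=3/((\kappa+1)(\kappa+3))$.

**(F2)** Let $\xi_1,\dots,\xi_j\in\mathbb R^D$ have independent centered entries, each lying in an interval of length 2. Hoeffding's inequality and a union bound over the $2^D$ sign vectors give, for $x\ge0$,
$$\Pr\Big(\big\|\textstyle\sum_i\xi_i\big\|_1>2D\sqrt j+x\Big)\le e^{-D-x^2/(2jD)}.$$
Consequently, for at most $n$ such vectors and $L\ge2\log(2n)$, the following holds with probability at least $1-e^{-D}$:
$$\Big\|\sum_{i\in I}\xi_i\Big\|_1\le2D\sqrt{|I|}+|I|\sqrt{DL}\quad\text{for all subsets }I.\tag{2}$$

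**(F3)** Let $V\in\mathbb R^D$ have i.i.d. entries with second moment $v$ and fourth moment at most $3v^2$. Then $\|V\|_1\ge D\sqrt{v/12}$ with probability at least $1-e^{-D/24}$. Indeed, Hölder's inequality gives $\mathbb E|V_1|\ge\sqrt{v/3}$, and $\|V\|_1$ falls $x$ below its mean with probability at most $e^{-x^2/(2Dv)}$ (Maurer, 2003).

**(F4)** For all vectors $y$ and $v$, we have $\langle\operatorname{sign}(y),v\rangle\ge\|v\|_1-2\|y-v\|_1$. This holds in each coordinate separately.

## B Missing Proofs from Section 3

*Proof of Theorem 1.* Evaluate the deleted point at the $T$ stored histories. Together with the stored sums, this gives the conditional laws of $P$ and $Q$ along $r$. Run Reroute, evaluating all of $S$ at each new history, and store the sums over the remaining points. By Lemma 1 the new state is exact. The expected cost is at most $T+\rho T|S|$, while training costs $T|S|$. ∎

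*Proof of Lemma 1.* For a proper prefix $h$, Jensen's inequality gives $\bar a^\pm(h)\ge a^\pm(h)$. Also $\bar a^+-\bar a^-=P-Q=a^+-a^-$. Hence
$$e(h):=\bar a^+(h)-a^+(h)=\bar a^-(h)-a^-(h)\ge0 .$$

Step 1 returns the sub-probability density $\min\{P,Q\}$. It passes on the density $a^+$, whose mass is $\mathsf{TV}(P,Q)$.

By downward induction on length, step 2 reaches $h$ with density $\bar a^+(h)$. It continues with density $a^+(h)$ and stops with density $e(h)$. It stops at the empty prefix at the latest, because $a^+$ vanishes there.

By upward induction, step 3 arrives at $h$ from its parent with density $a^-(h)$. Indeed, adding the density $e(h)$ that starts at $h$ gives $\bar a^-(h)$, so the child $(h,x)$ receives $a^-(h,x)$. The output density is therefore $\min\{P,Q\}+a^-=Q$.

Every quantity used at $h$ is determined by the conditional laws at $h$ and its prefixes. ∎

## C Missing Proofs from Section 4

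### C.1 Upper Bound

*Proof of Theorem 2.* Let $\Lambda=\log(2T)$. We use the better of two algorithms.

The first answers each query with the mean of $b_0=\lceil C\Lambda/\alpha^2\rceil$ fresh uniform samples from $S$. It is $\alpha$-accurate by McDiarmid's inequality. If the deleted point was sampled, it redraws those samples and recomputes. This is exact, with cost at most $Tb_0\min\{1,2Tb_0/n\}$.

The second is Algorithm 2 with
$$\lambda=C\sqrt{d+\Lambda}/\alpha,\qquad b=\lceil C^2\Lambda/\alpha^2+\lambda\rceil,\qquad\sigma=b/\lambda,\qquad K=\lceil b\lambda\sqrt T\rceil .$$
Then $\sigma\ge1$ and $\mu\le1/b$. By Lemma 2, replacing the point in one slot is exact and costs at most $6T$. A deletion replaces at most $2K/n$ slots in expectation and leaves the slots i.i.d. from the new dataset. Its cost is at most
$$\frac{12TK}n=O\left(\Lambda^{3/2}\,\frac{T}{\alpha^2}\Big(\frac{\sqrt{Td}}{n\alpha}+\frac{d\sqrt T}n\Big)\right).$$

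The error has three sources.

- Given the past, $v_t$ minus its mean is a sum of independent centered vectors of norm at most 1, with total variance at most $b$. Its norm exceeds $x$ with probability at most $2e^{-x^2/(2b+2x/3)}$ (Pinelis, 1994). This contributes $O(\sqrt{\Lambda/b})$ to the expected maximum error.
- The Gaussian noise contributes $O(\sqrt{d+\Lambda}/\lambda)$.
- The pool contributes $O(\sqrt{\Lambda/K}+\mu)$, by part 3 of Lemma 2 with $\nu$ uniform on $S$.

For large $C$ these sum to at most $\alpha$. ∎

*Proof of Lemma 2.* Fix a slot $j$ and its point $z$, and condition on the batch memberships of all other slots. At a history $h$, let $v(h)$ be the sum over those slots, and let $g(h)=p(h;z)$. The conditional law of $br_t$ is
$$\mathcal N(v(h),\sigma^2I)\qquad\text{or}\qquad(1-q)\,\mathcal N(v(h),\sigma^2I)+q\,\mathcal N(v(h)+g(h),\sigma^2I),$$
according as the slot is empty or full. The $\chi^2$-divergence of the second law from the first is $q^2(e^{\|g(h)\|^2/\sigma^2}-1)\le2q^2/\sigma^2$. Since $\mathrm{KL}\le\chi^2$, the chain rule gives
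$$\mathrm{KL}(\text{full}\,\|\,\text{empty})\le2\mu^2\tag{3}$$
for the whole transcript. By Pinsker's inequality, the TV distance is at most $\mu$.

To empty the slot, evaluate $g$ at the $T$ stored histories and subtract its contributions from the stored sums. Then erase the slot's memberships and run Reroute from the full law to the empty law.

To fill the slot, evaluate $g$ in the same way and run Reroute in the opposite direction. Then draw the memberships from their conditional law given the transcript, and update the sums. This law is a product over $t$ of the posterior weights of the two mixture components, so it needs no further evaluations.

Both operations are exact by Lemma 1. A new history at step $t$ costs $|B_t\setminus\{j\}|+1$ evaluations. The bound $\mu$ holds for every value of the other memberships, so taking expectations gives part 1. Part 2 is a direct variance computation.

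For part 3, independence of the slots gives $I(z_{1:K};r)\le\sum_jI(z_j;r\mid z_{-j})$. Each term is at most the expected divergence from the law with slot $j$ empty. By (3) and convexity, $I(z_{1:K};r)\le2K\mu^2$.

For a fixed transcript, each norm in part 3 has mean at most $K^{-1/2}$ over an independent pool. Each norm, and also their maximum, has bounded differences $2/K$ and hence proxy $1/K$. The maximum therefore has mean at most $(1+\sqrt{2\log k})/\sqrt K$. By the Donsker–Varadhan inequality, passing to the true joint law adds at most $\sqrt{2I(z_{1:K};r)/K}\le2\mu$. ∎

### C.2 The Hard Instance

We may assume $U\le nT$, since otherwise the bound on $U$ is immediate. Call a probability *negligible* if it is at most $(MnTd)^{O(1)}e^{-\Omega(L)}$. We take $C$ large enough that each such probability is below $10^{-4}$ and $L$ exceeds a large absolute constant.

**Parameters.** Put
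$$\epsilon=100\alpha,\qquad\kappa=(1000\epsilon)^{-2}\ge1,\qquad D=\max\{d,L\},\qquad R=\lfloor T/(6L)\rfloor\ge L^4 .$$
The points are $1,\dots,n$. Stage $j$ has $N_j$ *units* of $g_j$ points each, and a prior parameter $\kappa_j$. Write $\eta_j=\epsilon n/g_j$ and $\eta^*=\min\{\sqrt{RD},R\sqrt\kappa\}/L$.

- Stage 1 has $\kappa_1=\min\{\kappa,D\}$, $g_1=\lceil\epsilon n/\eta^*\rceil$ and $N_1=\lceil100\eta_1\sqrt{\kappa_1}\rceil$.
- Stages 2 and 3 have $\kappa_j=\kappa$ and $g_j=1$. They share the same $N_2=N_3=\lfloor n/2\rfloor$ points, none of which is used in stage 1.

We have $\min\{\epsilon n,\eta^*/2\}\le\eta_1\le\eta^*$, together with $\epsilon n\ge100\sqrt n$ and $\eta^*\ge L\sqrt{\kappa_1}$. Hence $\eta_1\ge\max\{100\sqrt{\kappa_1},L/2\}$. Also $N_1g_1\le101\epsilon n\sqrt\kappa\le n/2$, so there are enough points. Every stage satisfies
$$N_j\ge50\eta_j\sqrt{\kappa_j},\qquad N_j\ge10^4\kappa_j,\qquad N_j\ge50L.\tag{4}$$
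Replacing $\kappa$ by $\kappa_1$ does not change $\eta^*$. Thus, with $\gamma=\min\{n,R\kappa,\sqrt{RD\kappa}\}$,
$$N_1\le\frac{101}L\min\{\sqrt{RD\kappa_1},R\kappa_1\},\qquad g_1\le\frac{2nL}\gamma.\tag{5}$$

**Cells.** The rule depends on a history only through its signs. Each stage has $R$ rounds of $2L$ queries, and unused queries are identically zero. Every sign history at which a round of stage $j$ begins carries an independent *cell*, consisting of:

- a vector $\theta\in[-1,1]^D$ with i.i.d. entries, distributed as in (F1) with $u=v=\kappa_j/2$;
- a vector $X_i\in\{\pm1\}^D$ for each unit $i$. Given $\theta$, all entries are independent and $\mathbb EX_i=\theta$.

Along a given history, we write $\theta_t$, $X_{t,i}$ and $\xi_{t,i}=X_{t,i}-\theta_t$ for the cell of round $t$ of the current stage.

**Rounds.** All units of a stage begin it *alive*. A point returns zero unless it belongs to an alive unit of the current stage. Round $t$ has the following steps, of which stage 3 uses only the first.

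1. *Vector step.* If $D=d$, each point of an alive unit $i$ returns $X_{t,i}/\sqrt D$. Otherwise it returns the $D=L$ entries of $X_{t,i}$ over $L$ queries, in the first coordinate. Let $s_t\in\{\pm1\}^D$ be the signs of the corresponding answers.

2. *Median step.* The raw score of unit $i$ is $f_{t,i}=\sum_{u\le t}\langle s_u,X_{u,i}\rangle$ in stage 1, and $f_{t,i}=\langle s_t,X_{t,i}\rangle$ in stage 2. Run a binary search over the integers, starting with endpoints $-RD-1$ and $RD$. At a midpoint $x$, an alive unit returns $e_1$ if $f_{t,i}\le x$, and $-e_1$ otherwise. If the first coordinate of the answer has sign $+1$, then $x$ becomes the upper endpoint. Otherwise it becomes the lower one. After at most $L$ queries, the endpoints are consecutive integers $\tau_t-1$ and $\tau_t$.

3. *Killing.* An alive unit is killed if $f_{t,i}>\tau_t+2\Delta_j$, where $\Delta_1=\sqrt{RDL}$ and $\Delta_2=\sqrt{DL}$.

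The value returned by a point depends only on the history and on its own unit's vectors. The rule never uses $\theta$.

**Accusations.** The centered score $Y_{t,i}$ is $f_{t,i}$ with $\xi$ in place of $X$. The difference $c_t=f_{t,i}-Y_{t,i}$ does not depend on $i$. For $j=1,2$, define the accused set
$$\mathrm{Acc}_j=\{i:|Y_{t,i}|>\Delta_j\text{ in some round }t\text{ of stage }j\}.$$
It ranges over all units, including dead and deleted ones. It is determined by the cells and the signs through the end of stage $j$.

**Deletions.** Put $a=\min\{N_2/10,R\kappa/L\}$ and $k=\lceil LN_2/a\rceil$. Then
$$k\le N_2/10,\qquad k\le2nL^2/\min\{n,R\kappa\}.\tag{6}$$
Let $G$ be the set formed by $L$ independent uniform draws of stage-1 units. Let $H$ be formed by $k$ independent uniform draws of stage-2 units. Let $S'$ be the dataset without the points of $G$ and $H$. It *retains* at least $0.9N_j$ units of each stage. We reach $S'$ in two ways.

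- *Experiment 1:* train without $H$, then delete $G$.
- *Experiment 2:* train without $G$, then delete $H$.

Let $W_1$ and $W_2$ count the evaluations made by $\mathbf U$. Then $\mathbb EW_1\le ULg_1$ and $\mathbb EW_2\le Uk$.

**Good transcripts.** A cell of stage $j$ is *typical* if it satisfies (2) and
$$\|\theta\|_1\ge\frac{D}{5\sqrt{\kappa_j}},\qquad\Big\|\sum_{i\in A}\xi_i\Big\|_1\le2D\sqrt{N_j},$$
where $A$ is the set of retained units alive at that cell.

Stage $j$ of a transcript is *regular* if $\langle s_t,\theta_t\rangle\ge D/(10\sqrt{\kappa_j})$ in every round. For $j=1,2$, we also require that every killed unit is accused, and that every unit surviving round $t$ has $Y_{t,i}\le3\Delta_j$.

A transcript is *good* if all its cells are typical and the following hold.

1. $|\mathrm{Acc}_1|>N_1/10$ and $\mathrm{Acc}_1\cap G=\emptyset$.
2. $\mathrm{Acc}_2\cap H=\emptyset$, and stage 2 is regular if $|\mathrm{Acc}_2|\le N_2/10$.
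3. Stage 3 is regular.

Given the cells, $G$ and $H$, goodness depends only on the signs of the transcript.

### C.3 Lower Bound

*Proof of Theorem 3.* Lemmas 4 and 6 below give $M\ge0.9R\kappa/L$, which is the first claim.

By Lemma 4 and Definition 3, the transcript of Experiment 1 is good with probability at least $0.73$. Lemmas 5 and 6 then give $W_1>R\kappa/L$ with probability at least $0.7$. By (5),
$$U\ge c\,\frac{R\kappa}{nL^3}\min\{n,R\kappa,\sqrt{RD\kappa}\}.\tag{7}$$
We claim that also
$$U\ge c\,\frac{R\kappa}{nL^3}\min\{n,R\kappa,D\sqrt R\}.\tag{8}$$
For $D<\kappa$ this follows from (7). Suppose that $D\ge\kappa$, and put $m=\lfloor R\sqrt{D\kappa}/L\rfloor$.

If $100ULg_1>m$, then (5) gives $U\ge cR\kappa\gamma\sqrt{D/\kappa}/(nL^3)$, which implies (8).

Otherwise, $W_1\le m$ with probability at least $0.99$. By Lemma 7, with probability at least $0.7$, the transcript of Experiment 1 is good and has $|\mathrm{Acc}_2|\ge a$. For fixed cells, $G$ and $H$, the transcripts of the two experiments are within TV distance $1/2$ of each other. The same event therefore has probability at least $0.2$ in Experiment 2. Lemmas 5 and 6 give $W_2>R\kappa/L$ with probability at least $0.1$. Thus $Uk\ge0.1R\kappa/L$, and (6) implies (8).

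Finally, substitute $R\ge T/(7L)$, $\kappa=10^{-10}\alpha^{-2}$ and $D\ge d$ into the larger of (7) and (8). ∎

### C.4 Lemmas for the Lower Bound

**Lemma 3 (Fingerprinting with advice).** A *reader* adaptively reads vectors $X_i$ from independent cells with prior parameter $\kappa_j$. It also receives $J$ advice bits, which may depend arbitrarily on the cells and its coins. It either aborts, or names $R$ distinct cells and sign vectors $s_1,\dots,s_R$. Let $V_t$ be the set of units it has read in the $t$-th named cell, and suppose that $\sum_t|V_t|\le m$. Then, except with probability $e^{-L}$, it aborts or
$$\sum_t\sum_{i\in V_t}\langle s_t,\xi_{t,i}\rangle\ \ge\ \kappa_j\sum_t\langle s_t,\theta_t\rangle-\sqrt{2D(m+R\kappa_j)(J+L)}.$$

*Proof.* First run the reader with a fixed advice string, and condition on its coins and the values it read. Each of its choices is a function of earlier observations, so the likelihood factorizes. Hence the entries of the vectors $\theta_t$ remain independent. They are rescaled Beta variables with parameter sum $\kappa_j+|V_t|$, and their mean is $\hat\theta_t=\sum_{i\in V_t}X_{t,i}/(\kappa_j+|V_t|)$. We have the identity
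$$\kappa_j\langle s_t,\theta_t\rangle-\sum_{i\in V_t}\langle s_t,\xi_{t,i}\rangle=(\kappa_j+|V_t|)\langle s_t,\theta_t-\hat\theta_t\rangle .$$
By (F1), the sum of the right-hand sides is centered with proxy $D(m+R\kappa_j)$. So the inequality fails with probability at most $e^{-J-L}$. The actual run coincides with the run for one of the $2^J$ fixed strings, and a union bound completes the proof. ∎

**Lemma 4.** The transcript of $\mathbf A(S')$ is good with probability at least $0.98$.

*Proof.* By Markov's inequality, all errors are at most $\epsilon$ with probability at least $0.99$. Every other failure below is negligible.

*Typicality.* Fix $G$ and $H$. Before each evaluation, reveal the cells along its history in order, and at the end do the same for the output. This reveals at most $(M+1)T$ cells in expectation. A new cell is independent of those already revealed, and these determine its set $A$. By (F1)–(F3), it is atypical with probability at most $3e^{-D/24}$. So all cells of the output are typical, except with negligible probability.

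*Deleted units are not accused.* Condition on $G$, $H$, the coins, every $\theta$ and every retained vector. This determines the transcript. The deleted vectors remain independent with means $\theta$. Hoeffding's inequality gives $\Pr(|Y_{t,i}|>\Delta_j)\le2e^{-L/2}$ for each deleted unit and round, and we take a union bound.

*Few accusations imply regularity.* Let $j\in\{1,2\}$, and suppose that $|\mathrm{Acc}_j|\le N_j/10$. We argue by induction on $t$. All units killed so far are accused, so the set $A_t$ of retained alive units has size at least $0.8N_j$.

Rescaling the answers of the vector step gives a vector $y$ with $\operatorname{sign}(y)=s_t$ and $\|y-\sum_{i\in A_t}X_{t,i}\|_1\le\eta_jD$. By typicality and (4),
$$\big\|y-|A_t|\theta_t\big\|_1\le D(\eta_j+2\sqrt{N_j})\le\frac{DN_j}{25\sqrt{\kappa_j}} .$$
Now (F4) gives $\langle s_t,\theta_t\rangle\ge D/(10\sqrt{\kappa_j})$. This argument also shows that stage 3 is regular.

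For the median step, let $\phi(x)$ be the number of units in $A_t$ with $f_{t,i}\le x$, minus the number with $f_{t,i}>x$. Accuracy keeps $\phi\ge-\eta_j$ at the upper endpoint and $\phi\le\eta_j$ at the lower one. Hence at least $(|A_t|-\eta_j)/2>N_j/10$ units have $f_{t,i}\le\tau_t$, and at least that many have $f_{t,i}\ge\tau_t$. Each of these sets contains an unaccused unit, so $|\tau_t-c_t|\le\Delta_j$. A killed unit therefore has $Y_{t,i}>\Delta_j$, and a survivor has $Y_{t,i}\le3\Delta_j$. This completes the induction.

*Stage 1 accuses many units.* Consider a reader that goes through all stage-1 cells from the root, reading the retained alive units in each. Treating $G$, $H$ and the cells of the other stages as coins, it can simulate $\mathbf A(S')$ and name the stage-1 cells and signs of the output. Lemma 3 applies with $V_t=A_t$, $m=RN_1$ and $J=0$. Its error term is at most $2\sqrt{N_1}\Delta_1\le N_1\Delta_1$.

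Suppose that $|\mathrm{Acc}_1|\le N_1/10$, so that stage 1 is regular. The rounds that a unit survives contribute at most $3\Delta_1$ in total to the left side of Lemma 3. Each unit is killed at most once. By (2) and the Cauchy–Schwarz inequality, the terms from the rounds in which units are killed sum to at most $2D\sqrt{RN_1}+N_1\sqrt{DL}$. Therefore
$$\frac{RD\sqrt{\kappa_1}}{10}\le5N_1\Delta_1+2D\sqrt{RN_1}\le526\,RD\sqrt{\kappa_1/L},$$
where the last step uses (5). This is false for large $L$. ∎

Call a sign prefix *explored* if training made an evaluation at a history that begins with it.

**Lemma 5.** Except with negligible probability, the following hold.

1. In Experiment 1, if the transcript is good, then its prefix through stage 1 is unexplored.
2. In Experiment 2, if the transcript is good and $|\mathrm{Acc}_2|\ge a$, then its prefix through stage 2 is unexplored.

*Proof.* In Experiment 1, $G$ is independent of the cells and of training, which explores at most $M$ stage-1 prefixes in expectation. For any such prefix with $|\mathrm{Acc}_1|>N_1/10$, the set $G$ misses $\mathrm{Acc}_1$ with probability at most $0.9^L$. A union bound gives part 1. Part 2 is the same, with $H$ in place of $G$ and the bound $(1-a/N_2)^k\le e^{-L}$. ∎

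**Lemma 6.** Consider any procedure that makes at most $M+n^2T$ evaluations in expectation and outputs a transcript. Except with negligible probability, if stage 3 of the transcript is regular, then the procedure has made more than $R\kappa/L$ evaluations in the stage-3 cells of that transcript.

*Proof.* No evaluation depends on a stage-3 vector other than by reading it. So we may deal the vectors of each cell from a stack in order of request, where the stack is i.i.d. given $\theta$. A stack is independent of the past when it is first used. Apply (F2) to every prefix of every stack used. Except with negligible probability, the set $V$ read in each cell satisfies $\|\sum_{i\in V}\xi_i\|_1\le2D\sqrt{|V|}$.

Now apply Lemma 3 with $J=0$ and $m=R\kappa/L$, aborting if $\sum_t|V_t|>m$. If the reader does not abort and stage 3 is regular, then
$$\frac{RD\sqrt\kappa}{10}\le2D\sqrt{Rm}+2\sqrt{DR\kappa L}\le4RD\sqrt{\kappa/L}.$$
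This is false for large $L$. ∎

**Lemma 7.** Let $D\ge\kappa$ and $m=\lfloor R\sqrt{D\kappa}/L\rfloor$. In Experiment 1, except with negligible probability, if the transcript is good and $W_1\le m$, then $|\mathrm{Acc}_2|\ge a$.

*Proof.* Fix $G$, $H$, the coins and the cells of stages 1 and 3. Run the training, revealing all stage-2 cells below a stage-1 prefix when that prefix is first explored. The remaining stage-2 cells keep their prior law.

We simulate $\mathbf U$ by a reader of these remaining cells. For each evaluation that involves them, two advice bits tell the reader whether the unit is alive and, in a median step, the result of the comparison. The reader reads a vector only when an alive unit is evaluated in a vector step. It aborts if $\mathbf U$ attempts more than $m$ evaluations, or if the output has an explored stage-1 prefix. By Lemma 5, we may ignore the latter event for good transcripts.

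Lemma 3 applies with $J=2m$. Since $D\ge\kappa$, we have $m+R\kappa\le2R\sqrt{D\kappa}$. Also $2m+L\le3R\sqrt{D\kappa}/L$. So the error term is at most $4RD\sqrt{\kappa/L}$.

Suppose that the transcript is good and $|\mathrm{Acc}_2|<a$. Then stage 2 is regular, and fewer than $a$ units are killed. Every unit in $V_t$ is alive when round $t$ begins. Those that survive the round contribute at most $3\sqrt{DL}$ each. By (2), those that are killed contribute at most $2D\sqrt{Ra}+m\sqrt{DL}$ over all rounds. Hence
$$\frac{RD\sqrt\kappa}{10}\le4m\sqrt{DL}+2D\sqrt{Ra}+4RD\sqrt{\kappa/L}\le10RD\sqrt{\kappa/L}.$$
This is false for large $L$. ∎

## D Missing Proofs from Section 5

*Proof of Theorem 4.* Put
$$D=\min\{d,\lfloor\beta^2\rfloor\},\qquad N=\lfloor D/L^2\rfloor,\qquad g=\lfloor L^2\beta/\sqrt D\rfloor,\qquad m=\lfloor n/4\rfloor .$$
Then $N\ge L^2$, $g\ge L^2$ and $Ng\le\beta^2\le n/2$. Form $N$ groups of $g$ points, with independent uniform vectors $X_i\in\{\pm1\}^D$.

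For $t\le m$, the points of group $i$ return $X_i/\sqrt D$, padded with zeros, and all other points return zero. Let $s$ be the signs of the first $D$ coordinates of $r_m$. For $m<t\le2m$, every point returns $\zeta_{s,t}e_1$, where the $\zeta_{s,t}$ are independent uniform signs. All later queries are zero. Say that $s$ *accuses* group $i$ if $\langle s,X_i\rangle>\sqrt{DL}$.

Let $G$ be the set formed by $L$ uniform draws of groups. Let $S'$ be the dataset without them, and put $\Sigma=\sum_{i\notin G}X_i$. In a run of $\mathbf A(S')$, the true $m$-th prefix sum has mean $mg\Sigma/(|S'|\sqrt D)$ and total variance at most $Ng\le\beta^2$. So, with probability at least $0.98$,
$$\Big\|r_m-\frac{mg\Sigma}{|S'|\sqrt D}\Big\|\le200\beta\qquad\text{and}\qquad\Big|\langle r_{2m}-r_m,e_1\rangle-\sum_t\zeta_{s,t}\Big|\le200\beta.\tag{9}$$

Except with negligible probability, three further statements hold: $\|\Sigma\|_1\ge D\sqrt N/4$ by (F3), the vectors $X_i$ satisfy (2), and no deleted group is accused, by Hoeffding's inequality. Since $\beta/g=O(\sqrt N/L)$, (9) and (F4) give $\langle s,\Sigma\rangle\ge0.24D\sqrt N$. If $j$ retained groups are accused, then (2) gives
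$$\langle s,\Sigma\rangle\le2D\sqrt j+N\sqrt{DL}\le2D\sqrt j+D\sqrt{N/L}.$$
Hence $j\ge N/100$.

Now train on all $n$ points and delete $G$. By Definition 3, with probability at least $0.72$, the resulting transcript satisfies (9) and accuses at least $N/100$ groups, none of them in $G$. As in Lemma 5, except with probability $M\cdot0.99^L$, training has read no $\zeta_{s,t}$ for any such $s$.

Given the whole run, the unread signs are still uniform. If at least $m/2$ of the signs $\zeta_{s,t}$ are unread, then the second inequality of (9) has conditional probability $O(\beta/\sqrt m)=O(1/L)$. So $\mathbf U$ makes at least $m/2$ evaluations with probability at least $0.7$. It follows that $ULg\ge0.35m$, which is the claim. ∎

## E Missing Proofs from Section 6

*Proof of Theorem 5.* Set
$$\varepsilon=2n^{-1/3},\qquad T=\lceil\varepsilon^{-2}\rceil,\qquad b=\lceil2/\varepsilon\rceil,\qquad\sigma=b\sqrt{\varepsilon/d},\qquad K=\lceil\sqrt{Td}\,\varepsilon^{-3/2}\rceil .$$
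The assumptions give $\sigma\ge1$, $b\le K\le n/2$ and $\mu\le\varepsilon$. Smoothness and the Lipschitz bound give $\|p\|\le1$. Training uses $O(Tb)=O(n)$ gradients in expectation.

Fill the pool from $S$ without replacement. If the deleted point is in the pool, replace it by a uniform point from outside the pool. By symmetry the new pool has the correct law, so unlearning is exact by Lemma 2. A replacement costs $O(T)$ and occurs with probability at most $2K/n$. The expected cost is $O(TK/n)=O(\sqrt{nd})$.

For accuracy, let $F$ be the average loss over the pool, and put $\delta_t=g_t-\nabla F(w_t)$. Then $\|\delta_0\|\le1$ and $\delta_t=(1-\varepsilon)\delta_{t-1}+2\varepsilon\nu_t$, where $\nu_t$ is the error of $r_t$ relative to the pool average. By Lemma 2, the $\nu_t$ are martingale differences with $\mathbb E\|\nu_t\|^2\le2\varepsilon$. Hence $\mathbb E\|\delta_t\|\le(1-\varepsilon)^t+3\varepsilon$. Smoothness gives
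$$F(w_{t+1})\le F(w_t)-\varepsilon\|\nabla F(w_t)\|+2\varepsilon\|\delta_t\|+\varepsilon^2/2 .$$
Summing over $t$ yields $\mathbb E\|\nabla F(\hat w)\|\le3/(\varepsilon T)+6.5\varepsilon\le10\varepsilon$.

The pool is i.i.d. from $\mathcal D$. Applying part 3 of Lemma 2 to $\nabla\ell(w_t;\cdot)$ for each $t$, the pool and population gradients differ by at most $K^{-1/2}+2\mu\le3\varepsilon$ in expectation. The expected population gradient norm is therefore at most $13\varepsilon=26n^{-1/3}$. ∎
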